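# On the arbitrary effects of one quota in Bayesian persuasion with many states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Kempe and Subramanian showed that with two states and two actions, tightening a feasible quota never hurts a state-matching receiver who faces an action-matching sender. They also gave a counterexample with three states. We show how badly this monotonicity can fail when there are many states.

We fix a uniform prior on $n$ states, a receiver with quadratic loss, and a single cap on the sender's favorite action. The sender must be strictly action-matching, strictly supermodular, and strictly prefer lower actions in every state. For large even $n$, a suitable such sender makes the receiver's share of the value of information follow any prescribed continuous function of the cap, to any fixed accuracy. The share can alternate $2^{\Omega(n)}$ times between nearly 0 and nearly 1, which is optimal up to a logarithmic factor in the exponent. It is NP-hard to tell whether every feasible cap is nearly harmless or some cap is nearly ruinous, although the equilibrium for each cap solves a linear program. The senders we construct are small perturbations of one quadratic sender.

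Separately, we give a three-state counterexample to the sufficient conditions for monotonicity that Su, Kempe and Subramanian stated without proof.

## 1 Introduction

A department chair has heard that quotas make letter writers more candid, and consults an analyst.

> CHAIR: We plan to allow fewer applicants into our top category. The letters should then tell us more.
>
> ANALYST: With two categories, you would be safe. How many do you use?
>
> CHAIR: Many. But hardly anyone gets the top one, so at worst we lose a little.
>
> ANALYST: You could lose almost everything the letters tell you.
>
> CHAIR: Then at least we would know that we had gone too far.
>
> ANALYST: Not necessarily. If you tighten a bit more, you might get it all back.

The chair's plan rests on a theorem of Su, Kempe and Subramanian [14]. In binary Bayesian persuasion with partially aligned players, a receiver weakly gains from tighter limits on how often she takes each action, provided that the limits still allow her to match the state. The same paper shows that this can fail with three states: in its example, a cap lowers the receiver's utility from $3$ to $17/6$. Its authors ask whether the theorem survives on some broad and natural class of larger instances.

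One small counterexample leaves room for weaker positive results. The harm from a quota could be bounded. It could be small whenever the quota concerns few decisions. The receiver's utility could be single-peaked in the quota, or the good quotas could at least be easy to find. We show that all of these hopes fail (the last one unless P = NP), already for a uniform prior and quadratic loss.

### 1.1 The Model: An Overview

Section 2 gives the full definitions. States and actions are the numbers $1,\dots,n$. The prior is uniform, and the receiver loses $(i-j)^2$ by taking action $j$ in state $i$. The sender commits to a signaling scheme. The receiver responds optimally, subject to taking action 1 with overall probability at most $b$.

We call the sender *regular* if, with strict inequalities, he is action-matching in the sense of [14], prefers lower actions in every state, and has a supermodular utility. The last two properties are strict versions of the extra assumptions on the sender proposed in [14, Section 5.1].

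The cap is *feasible*, meaning that it allows perfect state matching, when $b\ge 1/n$. Against a regular sender, it has no effect when $b\ge 2/n$. We therefore write $b=2t/n$ with $t\in[1/2,1]$. The receiver's *share* is her utility rescaled so that no information gives 0 and full information gives 1.

For a given $n$, the prior, the receiver and the form of the constraint are all fixed. We choose only the sender's utility, and it may not depend on the cap.

### 1.2 Our Results

**Theorem 1 (stated informally).** *Fix $\varepsilon\in(0,1/2)$ in the model above.*

1. *For every continuous $f:[1/2,1]\to[0,1]$ and every sufficiently large even $n$, some regular sender gives the receiver a share within $\varepsilon$ of $f(t)$ under the cap $2t/n$, for all $t$ simultaneously.*
2. *For large even $n$, some regular sender makes the share alternate $2^{\Omega(n)}$ times between at most $\varepsilon$ and at least $1-\varepsilon$ as the cap tightens. No regular sender produces more than $2^{O(n\log n)}$ alternations.*
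3. *Given a regular sender, it is NP-hard to distinguish whether all feasible caps give a share of at least $1-\varepsilon$, or some feasible cap gives at most $\varepsilon$.*

The three constructions come from one simulation theorem, proved in Section 3 and applied in Section 4. Their guarantees hold for every sender-optimal scheme, and on an open set of senders. These open sets are very small, and the senders are nearly indifferent among many schemes. Section 6 explains why some near-indifference is unavoidable.

In Section 5, we use a different receiver to refute Proposition 2 of [14] and the extension to more states announced after it. Both were stated there without proof. The binary theorem of [14] is unaffected.

### 1.3 Related Work

Bayesian persuasion originates with Kamenica and Gentzkow [8] and Rayo and Segal [12]. Our model of constraints is that of [14], the closest earlier work. Babichenko, Talgam-Cohen and Zabarnyi [1] constrain posteriors instead of actions. Quotas are known to align incentives in mechanism design [7], cheap talk [3] and delegation [6]. Bergemann, Gan and Li [2] show that fixing the entire action distribution is robustly optimal for a receiver who faces a sender with a state-independent bias. We study what happens as a single bound varies.

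Our construction uses two ideas from the persuasion literature. The sender that we perturb is a discrete version of the indifferent lobbyist in [8]. Our basic signals pool two states, a form whose general role is established by Kolotilin, Corrao and Wolitzky [9].

Exponential behavior in parametric flow problems goes back to Zadeh's networks [16], and was shown for flows with gains by Ruhe [13]; see the survey [11]. Disser and Skutella [5] proved that it is NP-hard to decide whether a parametric minimum-cost flow ever uses a given arc. We borrow their idea of letting one parameter enumerate the candidate solutions of a hard problem. Computing by greedy matching is familiar from comparator circuits [4, 10], and repeated folding is a standard source of oscillation (e.g., [15]).

The flow constructions are free to choose the network and its capacities. Our polytope is determined by $n$ and the cap, and our objective must be regular. Moreover, the oscillation must move nearly the whole value of information, whereas a single variable carries only probability $1/n$.

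## 2 Problem Formulation

### 2.1 States, Actions, and Utilities

Except in Section 5, states and actions are $[n]=\{1,\dots,n\}$, the prior is uniform, and $U_R(i,j)=-(i-j)^2$ for state $i$ and action $j$.

**Definition 1 (Regular Sender).** A utility $U_S$ is *regular* if:

- (R1) $U_S(i,j)>U_S(i',j)$ whenever $j\le i<i'$ or $j\ge i>i'$;
- (R2) $U_S(i,j)>U_S(i,j')$ whenever $j<j'$;
- (R3) $U_S(i,j)-U_S(i,j')>U_S(i',j)-U_S(i',j')$ whenever $i<i'$ and $j<j'$.

### 2.2 Signaling Schemes

An *outcome* is a nonnegative matrix $x$ with row sums 1, where $x_{ij}$ is the probability of recommending action $j$ in state $i$. We think of each state as owning one unit of mass. Write $c\cdot x=\sum_{i,j}c_{ij}x_{ij}$ and
$$q_j=\sum_i x_{ij},\qquad E_j=\sum_i(2i-2j-1)\,x_{ij}.$$

An unconstrained receiver is willing to follow recommendation $j$ exactly when its posterior mean is within $1/2$ of $j$. The *obedient* outcomes therefore form the polytope $P$ given by
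$$-2q_j\le E_j\le 0\qquad\text{for all } j. \tag{1}$$
An outcome is *balanced* if $E_j=0$ for all $j$. Balanced outcomes are obedient.

The receiver's total loss is $\Lambda(x)=\sum_{i,j}(i-j)^2x_{ij}$. Without information, it would be $D=\min_j\sum_i(i-j)^2$. Her *share* is
$$\rho(x)=1-\Lambda(x)/D.$$
For even $n$, the minimum defining $D$ is attained at $j=n/2$, and $D=n(n^2+2)/12$.

### 2.3 Constrained Receiver

Following [14, Definition 4], an outcome is *ex ante incentive compatible* under the cap $b$ if $q_1\le nb$ and the receiver cannot gain from any randomized map from recommendations to actions that respects the cap. Any scheme together with a constrained best response induces such an outcome, since the receiver could always post-process her own action. An *equilibrium outcome* is an ex ante incentive compatible outcome that maximizes $U_S\cdot x$.

In general, ex ante incentive compatibility is weaker than obedience. For regular senders, the difference does not matter.

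**Proposition 1.** *For a regular sender and $b\ge1/n$, the equilibrium outcomes are exactly the maximizers of $U_S\cdot x$ over $\{x\in P:q_1\le nb\}$. All caps $b\ge2/n$ give the same equilibrium outcomes as no cap.*

*Proof.* The inequalities $E_n\le0$ and $E_1\ge-2q_1$ hold for all outcomes. Each remaining inequality in (1) rules out a deviation to an adjacent action, and only the deviation from 2 to 1 can violate the cap. So every ex ante incentive compatible outcome lies in the polytope $P'$ defined by the cap and by (1) without $E_2\ge-2q_2$. Obedient outcomes that respect the cap are ex ante incentive compatible. It thus suffices to show that every maximizer $x$ over $P'$ is obedient.

Suppose that $E_2<-2q_2$. Then recommendation 2 has posterior mean below $3/2$, so $x_{12}>0$. There are two cases.

1. If $x_{i1}>0$ for some $i\ge2$, move a small mass of state 1 from action 2 to action 1, and the same mass of state $i$ from action 1 to action 2. The sender gains by (R3).
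2. Otherwise, $q_1=x_{11}<1\le nb$. Move a small mass of state 1 from action 2 to action 1. The sender gains by (R2).

In both cases the cap still holds, $E_1$ decreases, and $E_2$ stays negative. This contradicts optimality over $P'$.

Finally, $E_1\le0$ implies $\sum_{i\ge2}x_{i1}\le x_{11}\le1$, so $q_1\le2$ throughout $P$. ∎

We write $P_t=\{x\in P:q_1\le2t\}$ for $t\in[1/2,1]$.

## 3 Our Main Result

Our main result says that the sender's optimization can evaluate a circuit, with the cap as input and the receiver's share as output. For $y,z\in[0,1]$, let
$$\neg y=(1-3y)^+,\qquad y\oplus z=\min(1,y+z),\qquad y\odot z=(y+z-1)^+,$$
where $a^+=\max(a,0)$. On $\{0,1\}$, these are NOT, OR and AND.

**Definition 2 (Circuit).** A *circuit* is an acyclic network with one input wire, carrying $t$, and gates of the following types.

| Gate | Inputs | Outputs |
|---|---|---|
| One | none | $1$ |
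| Cut | $y$ | $\neg y$ and $(y-1/3)^+$ |
| Shrink | $y$ | $1-y/3$ |
| Merge | $y,z$ | $y\oplus z$ and $y\odot z$ |

Each wire is used as a gate input at most once. Unused wires are *terminal*. One terminal wire is designated as the output.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let a circuit with $m$ gates compute $g$, let $\varepsilon\in(0,1)$, and let $n\ge C(m+1/\varepsilon)/\varepsilon$ be even. Then there is a regular sender on $n$ states such that for every $t\in[1/2,1]$, every equilibrium outcome $x$ under the cap $2t/n$ satisfies*
$$|\rho(x)-g(t)|\le\varepsilon .$$
*His utilities are rational and computable in time polynomial in $n$. The same guarantee holds for all senders in an open neighborhood of him.*

The proof has three steps. We first show that a regular sender can be made to pool pairs of states greedily, in an order of our choice. We then arrange for the masses left over in a few low states to equal the values on the circuit's wires. Finally, we use these leftovers to control how many of the other states are revealed. This last step works because a tiny mass of a distant state suffices to shift a posterior mean by $1/2$.

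### 3.1 Regular Senders with Prescribed Priorities

**Lemma 1.** *Let $c_1,\dots,c_r$ be integer $n\times n$ matrices. One can compute in polynomial time a regular sender such that, whenever $P_t$ contains a balanced outcome, every equilibrium outcome under the cap $2t/n$ is balanced and lexicographically maximizes $(c_1\cdot x,\dots,c_r\cdot x)$ among the balanced outcomes in $P_t$. The same holds on an open neighborhood of this sender.*

*Proof.* Let $c_0(i,j)=-(i-j)^2-(j+n)^2$. Expanding gives
$$c_0(i,j)=(j+n-\tfrac12)(2i-2j-1)+h(i)$$
for a function $h$ of the state alone. Hence
$$c_0\cdot x=\sum_j(j+n-\tfrac12)E_j+\sum_ih(i).$$
By (1), if $P_t$ contains balanced outcomes, they are exactly its $c_0$-maximizers. The utility $c_0$ satisfies (R1), (R2) and (R3) with margins of at least 1, 6 and 2. So every utility that differs from it by less than $1/2$ in each entry is regular.

With slack variables, $P_t$ has the form $\{z\ge0:Mz=d(t)\}$. The integer matrix $M$ does not depend on $t$, has $3n+1$ rows, and has entries of absolute value at most $2n$. Each edge is parallel to a support-minimal nonzero vector in $\ker M$. By Cramer's rule, it therefore has an integer direction $e$ with entries of absolute value at most $\Delta=(3n+1)!\,(2n)^{3n+1}$. Set
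$$H=n^2\Delta\max_{0\le l\le r}\|c_l\|_\infty,\qquad \delta=\frac1{4H},\qquad U_S=\sum_{l=0}^r\delta^lc_l ,$$
where $\|\cdot\|_\infty$ is the largest absolute entry. Then $\|U_S-c_0\|_\infty\le1/3$, so $U_S$ is regular. Its entries have polynomial bit length.

Suppose that the first nonzero entry of $(c_0\cdot e,\dots,c_r\cdot e)$ is positive and has index $l$. This entry is an integer, so
$$U_S\cdot e\ \ge\ \delta^l\Big(1-\frac{H\delta}{1-\delta}\Big)\ \ge\ \tfrac23\,\delta^r. \tag{2}$$

The edge directions at a vertex generate all feasible directions there, and the lexicographically nonpositive vectors form a convex cone. Thus a vertex of $P_t$ that does not lexicographically maximize $(c_0,\dots,c_r)$ has an outgoing edge satisfying (2), and does not maximize $U_S$. All $U_S$-optimal vertices, and hence all their convex combinations, are therefore lexicographic maximizers. Proposition 1 gives the claim.

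Since the directions $e$ are bounded independently of $t$, the left side of (2) stays positive under all sufficiently small changes to $U_S$. Regularity is also an open condition. ∎

A *lever* $(u,v;j)$ consists of an action $j$ and two states on opposite sides of the *pivot* $j+1/2$. Sending masses $y_u,y_v$ of these states to action $j$ gives $E_j=0$ exactly when
$$y_u\,|u-j-\tfrac12|=y_v\,|v-j-\tfrac12|. \tag{3}$$

A *program* is a list of levers with distinct actions, beginning with $(1,2;1)$. To *run* it at $t$, give each state a *stock* of 1. The first lever takes mass $t$ from each of states 1 and 2. Each later lever, in order, takes the largest masses satisfying (3) that the current stocks allow. A *completion* assigns all remaining stock to actions outside the program so that the resulting outcome is balanced.

**Lemma 2.** *Suppose that a program has a completion for every $t\in[1/2,1]$. Then one can compute in polynomial time a regular sender for whom every equilibrium outcome under the cap $2t/n$ consists of the run at $t$ and a completion of maximum loss $\Lambda$. The same holds on an open neighborhood of this sender.*

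*Proof.* Apply Lemma 1 with the following priorities.

1. Minimize the total mass that the program's actions receive from states outside their own levers.
2. Maximize $q_j$ for each of the program's actions $j$, in the order of the list.
3. Maximize $\Lambda$.

The run together with a completion is a balanced outcome in $P_t$ for which the first quantity is zero. So it is zero in equilibrium, and by (3) each program action's column is determined by its sum $q_j$. Suppose that an equilibrium outcome agrees with the run on the first $k-1$ levers. It cannot use more mass than the run on the $k$-th lever, because of the cap if $k=1$ and because of the stocks if $k>1$. By lexicographic optimality, it cannot use less. By induction it agrees with the whole run, and the last priority selects the completion. ∎

### 3.2 Computing with Leftover Mass

A *block* is a set $\{s,s+1,s+2\}$ of states, and $s$ is its *head*.

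**Lemma 3.** *For every circuit with $m$ gates, one can compute in polynomial time a number $W_0=O(m+1)$, a program using only states and actions in $[W_0]$, and disjoint blocks in $\{2,\dots,W_0\}$, one of which is $\{2,3,4\}$, such that:*

1. *The program uses only state 1 and heads. It does not use action $s$ or $s+1$ for any head $s$.*
2. *After the run at any $t\in[1/2,1]$, state 1 has no stock, and each terminal wire has its own head whose stock is the wire's value.*

*Proof.* We first describe the program on abstract *registers*, each with a prescribed residue modulo 4. Afterwards we place the registers at heads.

We use two kinds of levers. If $u-v$ is odd, the pivot $(u+v)/2$ is a half-integer, and the lever takes equal masses of $u$ and $v$. Call this *pairing* $u$ with $v$. If $u-v\equiv2\pmod4$, the pivot $(u+3v)/4$ is a half-integer, and the lever takes three units of $v$ per unit of $u$.

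Each wire's value is stored as the stock of an even register. A *fresh* register has not been used yet, so it has stock 1 and we may choose its residue.

- *Input.* After the first lever, state 1 has stock $1-t$. Pair it with a fresh even register. This empties state 1 and leaves $t$ in the register.
- *One.* Use a fresh even register.
- *Cut.* Let $u$ hold $y$. Choose a fresh $v\equiv u+2\pmod 4$, and take three units of $v$ per unit of $u$. This leaves $\neg y$ in $v$ and $(y-1/3)^+$ in $u$.
- *Shrink.* With $u,v$ as for Cut, take three units of $u$ per unit of $v$. This leaves $1-y/3$ in $v$.
- *Merge.* Let $u,u'$ hold $y,z$. Pair $u'$ with a fresh odd $w$, leaving $1-z$ in $w$. Pair $u$ with $w$, leaving $y\odot z$ in $u$ and $(1-y-z)^+$ in $w$. Pair $w$ with a fresh even $v$, leaving $y\oplus z$ in $v$.

After a Cut or Merge, move the value in $u$ to a new register: pair $u$ with a fresh odd register, and pair that one with a fresh even register. There are then $O(m+1)$ registers. Each belongs to at most three levers, and no two levers join the same two registers.

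Now reserve the block $\{2,3,4\}$ and the actions $1,2,3$. Place the registers one at a time at positions $s\ge5$ with the prescribed residues. Placing a register reserves the block with head $s$ and at most five actions: $s$, $s+1$, and the actions of its levers to state 1 or to registers already placed. We require that the block avoid all earlier blocks, and that these actions differ from one another and from all earlier reserved actions.

Each new action is an affine function of $s$ with slope $1$, $1/2$, $1/4$ or $3/4$. No two of these functions coincide, since two levers with the same slope have different other endpoints. Each forbidden equality therefore excludes at most one value of $s$, and only $O(m+1)$ values are excluded in total. So an admissible position $s=O(m+1)$ always exists. Each pivot lies between its lever's states, so all actions are also $O(m+1)$. ∎

The purpose of a block is to dispose of whatever stock $y\in[0,1]$ remains in its head. The following assignment uses up the whole block, and both of its actions are balanced.

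| | state $s$ | state $s+1$ | state $s+2$ |
|---|---|---|---|
| action $s$ | $3y/4$ | $3y/4$ | $0$ |
| action $s+1$ | $y/4$ | $1-3y/4$ | $1$ |

*Table 1: Emptying a block.*

Our circuits have no gate for copying a wire, but they can split its range. Let $\langle a\rangle=\min(1,a^+)$. The *$K$ ramps* of $y$ are
$$r_k(y)=\langle Ky-k+1\rangle,\qquad k=1,\dots,K.$$

**Lemma 4.** *If $K$ is a power of 9, then $O(K)$ gates turn a wire carrying $y$ into wires carrying its $K$ ramps.*

*Proof.* Apply three Cut gates in a chain, each to the second output of the previous one. Their first outputs are $1-\langle3y-l\rangle$ for $l=0,1,2$. Applying the same construction to each of these gives $\langle9y-3l-l'\rangle$ for $l,l'\in\{0,1,2\}$. So twelve gates produce the 9 ramps. Taking the 9 ramps of each of the $K$ ramps gives the $9K$ ramps, and the gate counts form a geometric series. ∎

### 3.3 Proof of Theorem 2

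All implicit constants below are absolute. Let $K\ge81$ be a power of 9 of order $1/\varepsilon$, with the constant chosen at the end. Extend the circuit by the $K$ ramps of its output and by an unused One gate, and apply Lemma 3. Call the heads $\kappa_1,\dots,\kappa_K$ that hold the ramps the *keys*, and the head that holds the extra 1 the *spare*.

We have $K\le W_0=O(m+K)$, so $n\ge KW_0$ if $C$ is large enough. With $W=\lceil n/K\rceil$, this gives
$$K\le W_0\le W\le2n/K. \tag{4}$$

**The program.** Write $i^*=n+1-i$. For $k\in[K]$, let $G_k$ consist of the states $i$ with $2W<i<n/2$ and $i\equiv k\pmod K$, together with their mirror images $i^*$. For each $k$ and each such $i$, append the two levers
$$(\kappa_k,\,i;\,i-1),\qquad(\kappa_k,\,i^*;\,i^*-1)$$
in this order. The new actions are distinct, lie in $[2W,\,n-2W-1]$, and differ from $n/2$.

In each new lever, the state from $G_k$ is at distance $1/2$ from the pivot, and the key is at distance more than $W$. Using up the state thus takes at most $1/(2W)$ of the key. Since $|G_k|\le n/K+2\le2W$, a key with stock 1 uses up all of $G_k$.

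Fix $t$, and let $p=\lfloor Kg(t)\rfloor$. Before the new levers are run, keys $k\le p$ have stock 1 and keys $k\ge p+2$ have stock 0. So $G_1,\dots,G_p$ are used up, and the sets $G_k$ with $k\ge p+2$ are untouched. In $G_{p+1}$, if it exists, mirror states end with equal stocks, except possibly for the one pair at which the key runs out. In that pair, $i^*$ has the larger stock.

**A completion.** Consider all pairs $\{i,i^*\}$ such that $2\le i\le n/2$ and $i$ lies in no block. Send all of their remaining stock to action $n/2$, whose pivot is $(n+1)/2$. Pairs with equal stocks balance each other. An exceptional pair has an excess of at most 1 on the right. Balance it with mass from the spare, which has stock 1 and lies farther from the pivot on the left.

Next, empty every block as in Table 1. Send the states $n-3,\dots,n$, which mirror $1,\dots,4$, to action $n-2$, where they balance. The mirror image of each block other than $\{2,3,4\}$ consists of three consecutive untouched states. Empty it by Table 1 with $y=1$.

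All stock is now assigned. The actions used are $n/2$, the actions reserved for blocks, and actions above $n-W_0$. None of them belongs to the program, so this is a completion. Lemma 2 now supplies the sender and his neighborhood.

**The receiver's loss.** Let $D_k=\sum_{i\in G_k}(i-n/2)^2$. The contribution of a pair $\{i,i^*\}$ lies in $[0,n^2]$ and decreases in $i$ for $i\le n/2$. Residue classes interlace, so any two of the $D_k$ differ by at most $n^2$. The $4W+2$ states outside $\bigcup_kG_k$ contribute $O(n^3/K)$ to $D$. By (4), also $Kn^2=O(n^3/K)$. Hence, for every $J\subseteq[K]$,
$$\sum_{k\in J}D_k=\frac{|J|}K\,D\pm O(n^3/K). \tag{5}$$

Let $x$ be an equilibrium outcome. The completion above sends each $G_k$ with $k\ge p+2$ to action $n/2$. Since $x$ uses a completion of maximum loss,
$$\Lambda(x)\ge\sum_{k\ge p+2}D_k. \tag{6}$$

For an upper bound, consider the actions of the new levers with $k\le p$. They receive all of $G_1,\dots,G_p$, at loss 1 per unit. They also receive at most $K$ units from keys, at loss at most $n^2$ per unit. On every other recommendation, obedience implies that the receiver loses no more than she would by playing $n/2$. Those recommendations contain no mass from $G_1,\dots,G_p$. Therefore
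$$\Lambda(x)\le n+Kn^2+D-\sum_{k\le p}D_k. \tag{7}$$

Combining (5)–(7) with $D\ge n^3/12$ and $|p/K-g(t)|\le1/K$ gives $|\rho(x)-g(t)|=O(1/K)$. This is at most $\varepsilon$ for a suitable $K=O(1/\varepsilon)$. The program has at most $n$ levers, so the construction takes time polynomial in $n$. ∎

## 4 Consequences for a Constrained Receiver

We now prove the three parts of Theorem 1 by choosing circuits.

### 4.1 Arbitrary Dependence on the Cap

**Theorem 3.** *Let $f:[1/2,1]\to[0,1]$ be continuous and let $\varepsilon\in(0,1)$. For every sufficiently large even $n$, there is a regular sender such that $|\rho(x)-f(t)|\le\varepsilon$ for all $t\in[1/2,1]$ and all equilibrium outcomes $x$ under the cap $2t/n$.*

*Proof.* We track $f$ by small steps up and down. Extend $f$ to a continuous map $[0,1]\to[0,1]$ with $f(0)=1$. Let $\eta\le\varepsilon/6$ be a power of $1/9$. Let $K$ be a power of 9 such that $f$ varies by at most $\eta/3$ on every interval of length $1/K$. Put $v_0=1$ and
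$$v_k=\begin{cases}\min(1,\,v_{k-1}+\eta)&\text{if }v_{k-1}\le f\big(\tfrac{k-1}K\big),\\[2pt](v_{k-1}-\eta/3)^+&\text{otherwise.}\end{cases}$$

Consider the error $v_k-f(k/K)$. Before truncation, a step raises a nonpositive error by an amount in $[2\eta/3,4\eta/3]$, and lowers a positive error by an amount in $[0,2\eta/3]$. Truncation to $[0,1]$ cannot increase the absolute error. By induction, the absolute error is at most $2\eta$.

Two Shrink gates map $z$ to $2/3+z/9$, and two Cut gates then give $z/9$. So we can compute $\eta r_k(t)$ from each of the $K$ ramps of $t$. Start with a wire $y=1$. For $k=1,\dots,K$, replace it by $y\oplus\eta r_k(t)$ if step $k$ goes up, and by
$$y\odot\big(1-\eta r_k(t)/3\big)=\big(y-\eta r_k(t)/3\big)^+$$
if it goes down.

For $t\in[\frac{k-1}K,\frac kK]$, the earlier steps are carried out fully and the later ones do nothing. The output thus lies between $v_{k-1}$ and $v_k$, and is within $3\eta\le\varepsilon/2$ of $f(t)$. Apply Theorem 2 with accuracy $\varepsilon/2$. ∎

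For example, $f(t)=2t-1$ approximately reverses the theorem of [14]. The unconstrained receiver obtains nearly the full value of information, and tightening the cap gradually takes nearly all of it away.

### 4.2 The Number of Reversals

**Theorem 4.**

1. *For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that for all sufficiently large even $n$, there are a regular sender and feasible caps $b_0<\dots<b_N$ with $N\ge2^{cn}$ at which the equilibrium shares are alternately all at most $\varepsilon$ and all at least $1-\varepsilon$.*
2. *For every regular sender, the receiver's best equilibrium share is a continuous, piecewise linear function of the feasible cap, with at most $2^{O(n\log n)}$ pieces.*

*Proof.* Using the 9 ramps, let $F(y)=r_1(y)\odot\neg r_9(y)$. This takes $O(1)$ gates. The function $F$ is continuous, with $F(0)=F(1)=0$ and $F(1/9)=1$. By the intermediate value theorem and induction, the $k$-fold composition $F^k$ alternates between 0 and 1 on some increasing sequence of $2^k+1$ points. The ramp $r_9$ maps $[8/9,1]$ increasingly onto $[0,1]$, so $g(t)=F^k(r_9(t))$ alternates in the same way. It has a circuit with $O(k)$ gates. For fixed $\varepsilon$, Theorem 2 allows $k=\Omega(n)$, which proves the first part.

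For the second part, write $P$ in standard form with $n^2+2n$ variables and $3n$ equations. It has at most $(n^2+2n)^{3n}$ vertices. For any objective $U$, let $V_U(t)=\max_{x\in P_t}U\cdot x$. Projecting $P$ to the plane by $x\mapsto(q_1/2,\,U\cdot x)$ shows that $V_U$ is continuous and piecewise linear. Its breakpoints are among the values of $q_1/2$ at vertices of $P$.

As in Lemma 1, the polytopes $P_t$ have only finitely many edge directions altogether. So for one sufficiently small $\delta>0$ and all $t$, maximizing $U_S+\delta U_R$ over $P_t$ maximizes first $U_S$ and then $U_R$. The receiver's best equilibrium value of $U_R\cdot x$ is therefore $(V_{U_S+\delta U_R}(t)-V_{U_S}(t))/\delta$. This function is continuous and piecewise linear, with breakpoints in the same set. ∎

### 4.3 Recognizing Harmful and Helpful Caps

**Theorem 5.** *Fix $\varepsilon\in(0,1/2)$. Given the rational utility table of a regular sender, each of the following tasks is NP-hard.*

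1. *Given that the unconstrained share is at least $1-\varepsilon$, distinguish whether all feasible caps give at least $1-\varepsilon$, or some feasible cap gives at most $\varepsilon$.*
2. *Given that the unconstrained share is at most $\varepsilon$, distinguish whether all feasible caps give at most $\varepsilon$, or some feasible cap gives at least $1-\varepsilon$.*

*Here, each bound on the share refers to all equilibrium outcomes.*

*Proof.* We reduce from satisfiability of a CNF formula in variables $X_1,\dots,X_k$. By adding a variable, we may assume that the negation of $X_1$ is a clause. Let $y_0=\langle9t-8\rangle$, which takes every value in $[0,1]$.

Stage $i$ of the circuit splits $y_{i-1}$ into ramps $r_1,\dots,r_K$. Here $K$ is the least power of 9 that exceeds the number of occurrences of $X_i$ by at least 2. The stage passes on $y_i=r_1\odot\neg r_K$. Each occurrence of $X_i$ gets its own index $l\in\{2,\dots,K-1\}$, with all negative occurrences before all positive ones. A negative occurrence receives the wire $\neg r_l$, and a positive one receives $r_l$. The stage has three properties.

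- If a positive occurrence has a nonzero wire, then all earlier ramps equal 1, so all negative occurrences have wire 0.
- As $y_{i-1}$ ranges over $[0,1/K]$, the wires encode $X_i=\text{false}$ exactly, and $y_i$ takes every value in $[0,1]$.
- As $y_{i-1}$ ranges over $[1-1/K,1]$, the wires encode $X_i=\text{true}$ exactly, and $y_i$ again takes every value in $[0,1]$.

Evaluate the formula on the occurrence wires, using $\oplus$ for OR and $\odot$ for AND. Call the result $g(t)$. The circuit has polynomial size.

If $g(t)>0$, then every clause contains a literal with a nonzero wire. By the first property these literals are consistent, so the formula is satisfiable. Conversely, by the other two properties and backward induction on $i$, every assignment is encoded exactly for some $t$. So a satisfiable formula has $g(t)=1$ somewhere, while an unsatisfiable one has $g\equiv0$. In either case $g(1)=0$, since $t=1$ encodes $X_1=\text{true}$.

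Applying Theorem 2 to $\neg g$ proves the first claim, and applying it to $g$ proves the second. ∎

By Proposition 1, an equilibrium for any given cap can be computed in polynomial time. The hardness comes entirely from comparing caps.

## 5 Failure of the Proposed Sufficient Conditions

Proposition 2 of [14] (in the arXiv version) concerns three states, a state-matching receiver and an action-matching sender. It asserts that tighter constraints never hurt the receiver if the sender always weakly prefers lower actions and $U_R(2,1)\le U_R(2,3)$. The text after it announces that for any number of states, a constrained receiver does at least as well as an unconstrained one, under the analogous conditions and two more. One of these follows from (R3). The other asks that the receiver's utility be monotone and convex in the action on each side of the state.

A receiver with quadratic loss is not convex in this sense, so we address these claims with a separate example. The prior is uniform, and the utilities are given in Table 2. The sender is regular, and the receiver satisfies all of the above conditions strictly.

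| | $U_S(i,1)$ | $U_S(i,2)$ | $U_S(i,3)$ | $U_R(i,1)$ | $U_R(i,2)$ | $U_R(i,3)$ |
|---|---|---|---|---|---|---|
| $i=1$ | 20 | 5 | −4 | 0 | −2 | −3 |
| $i=2$ | 19 | 6 | −1 | −2 | 0 | −1 |
| $i=3$ | 16 | 5 | 0 | −9 | −5 | 0 |

*Table 2: A counterexample to the conditions of [14, Section 5.1].*

**Proposition 2.** *In this instance, the receiver's equilibrium utility is $-2/3$ without constraints. Under the feasible cap $b=1/3$ on action 1, it is $-4/3$, which equals her utility with no information. Both equilibrium outcomes are unique.*

*Proof.* Deviating to a higher action never violates the cap. In both settings, ex ante incentive compatibility against the deviations $1\to2$, $2\to3$ and $1\to3$ therefore requires
$$A=x_{11}-x_{21}-2x_{31}\ge0,\qquad B=x_{12}+x_{22}-5x_{32}\ge0,\qquad A'=3x_{11}-x_{21}-9x_{31}\ge0.$$

*Without the cap.* With rows indexed by states,
$$U_S\cdot x\le U_S\cdot x+9A+2B=\begin{pmatrix}29&7&-4\\10&8&-1\\-2&-5&0\end{pmatrix}\cdot x\le39 .$$
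Equality forces $x_{11}=x_{21}=x_{33}=1$, and this outcome attains 39. On recommendation 1, the three actions have total losses $2,2,4$. Recommendation 3 reveals the state. So the outcome is obedient, and the receiver's expected utility is $-2/3$.

*With the cap.* Now $q_1\le1$, so
$$U_S\cdot x\le U_S\cdot x+B+\tfrac16A'+\tfrac{29}2(1-q_1)=\tfrac{29}2+\begin{pmatrix}6&6&-4\\13/3&7&-1\\0&0&0\end{pmatrix}\cdot x\le\tfrac{55}2 .$$
Equality holds exactly when $x_{13}=0$, $x_{22}=1$, $A'=B=0$ and $q_1=1$. These equations have the unique solution
$$x=\begin{pmatrix}3/4&1/4&0\\0&1&0\\1/4&1/4&1/2\end{pmatrix}.$$
The three actions have total losses $9/4,\,11/4,\,9/4$ on recommendation 1, and $17/4,\,7/4,\,7/4$ on recommendation 2. Recommendation 3 reveals the state. So $x$ is obedient, and the receiver's expected utility is $-(9/4+7/4)/3=-4/3$. With no information, her best action is 3, which also yields $-4/3$. ∎

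## 6 Discussion

With two states, partial alignment determines the direction in which a quota moves the receiver's utility. With many states, even regularity, a uniform prior and quadratic loss together allow approximately every continuous dependence on the quota. Any extension of the theorem of [14] that covers this prior and receiver must therefore exclude some regular senders.

### 6.1 The Sender's Stakes

Our senders choose among balanced outcomes on the basis of very small utility differences. Some near-indifference is necessary for any large swing in this model. Given an obedient outcome, replace recommendation 1 by truthful recommendations. The result is obedient and satisfies every feasible cap. It changes the action with probability at most $1/n$, and so changes the share by $O(1/n)$.

Applying this to the equilibria under two caps shows that, under either cap, the sender could nearly reproduce the share that arises under the other. Doing so would cost him at most a $2/n$ fraction of his utility range. The margins in Lemma 1 are exponentially smaller than this bound. We do not know how many large reversals are possible when the sender's utilities are integers bounded by a polynomial in $n$.

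### 6.2 Remaining Gaps

Theorem 4 places the worst-case number of reversals between $2^{\Omega(n)}$ and $2^{O(n\log n)}$, and we leave the logarithmic factor open. Theorem 5 concerns approximate harmlessness. It does not settle the complexity of recognizing exact monotonicity, and it leaves room for sufficient conditions that are easy to check. Finally, our construction uses the dependence of the sender's utility on the state. Whether a state-independent sender can produce similar behavior against this receiver remains open.
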